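# When motion removes heavy traffic: a phase transition for interacting wireless queues under Brownian mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies an infinite Poisson network of wireless links in which every link carries a queue and only non-empty queues interfere. Time is slotted, arrivals are Bernoulli with rate $\lambda$, and links perform independent Brownian motions of speed $v$. Success probabilities have product form, as under noise-free Rayleigh fading or a collision rule. The saturated throughput is $\mu=e^{-a}$, where $a$ is proportional to the density. We analyze the stationary regime reached from the empty state. If $a>1$ and $v$ is large but finite, the mean queue length is bounded for $\lambda\le\mu$, including $\lambda=\mu$, and is infinite beyond. It converges to the infinite-mobility formula as $v\to\infty$. The threshold $a=1$ is sharp: if $a<1$ and $v$ is large, the mean queue length has exact order $\varepsilon^{-1}\log(1/\varepsilon)$ as $\varepsilon=\mu-\lambda\downarrow0$. The same divergence holds for small $v$ under a strong-interference condition, which the collision rule satisfies at every density. In such networks with $a>1$, speed alone decides whether heavy traffic occurs.

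**Index Terms.** Interacting queues, mobility, stochastic geometry, heavy traffic, phase transitions, multiscale analysis.

## I. Introduction

When node positions are redrawn in every slot, wireless queues decouple and their delay has a simple formula. Real nodes move at finite speed. Ramesan and Baccelli [1] studied the range between zero and infinite mobility for one queue among interferers that always transmit. They identified as the main goal the network in which each interferer has its own queue and falls silent when it empties. From simulations they conjectured that its stability limit is the saturated throughput at every positive speed, and that faster motion reduces delay.

If speed does not move the stability limit, how much can it gain? In the heavy-traffic approximation of [1], it lowers the constant in front of a divergence. We show that in the interacting network it can remove the divergence.

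The mechanism is as follows. In a fast and nearly saturated network, an empty node wastes about $\mu$ services per slot, and its silence gives about $a\mu$ services to its neighbours. When $a>1$, idleness therefore multiplies. In a slow network a node is rarely empty unless it has no strong neighbour, so its silence helps few others. The main difficulty lies at full load. Congested regions of every size occur somewhere in the plane, and the queues inside them have no drift towards zero.

### A. Related Work

Stamatiou and Haenggi [2] obtained the delay formula under infinite mobility, and [3] extends it to full-duplex links. Stability bounds for static Poisson networks appear in [4], and a many-user analysis of Aloha in [5]. For an infinite grid of interfering queues, [6] gives an exact mean queue length, which diverges at the threshold found there. Gaps between mean-field equilibria and true stability are shown in [7] for mobile servers and in [8] for a single cell. None of these works determines the delay near capacity in an infinite network moving at finite speed.

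Baker, Hambly and Jettkant [9] show that reflected Brownian particles break down when the feedback through their local times is too strong. The first step of Proposition IV.3 is a queueing version of that mechanism. Our renormalization draws on multiscale analysis of Poisson random walks [10], on sparse islands of defects [11], and on decoupling by a small increase of intensity [12].

### B. Contributions

Let $L(\lambda,v)$ be the mean queue length in the minimal stationary regime of the model of Section II.

1. For $a>1$ and all large $v$, we prove that $L(\mu,v)<\infty$. We also identify $\lim_{v\to\infty}L(\lambda,v)$ for every $\lambda\le\mu$ (Theorem V.4).
2. For $a<1$ and large $v$, we prove that $L$ has order $\varepsilon^{-1}\log(1/\varepsilon)$. The same holds for small $v$ if weak interferers contribute little (Theorem III.2).
3. Consequently, every collision network with $a>1$ changes from the second behaviour to the first between small and large speeds (Corollary V.5).

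The Appendix checks that queues are infinite when $\lambda>\mu$, so that $\mu$ is indeed the capacity. We do not treat $a=1$ at high speed or non-Brownian motion, and we do not show that there is a single critical speed.

Section III covers the divergent cases. Section IV proves a deterministic spreading result, and Section V transfers it to the network.

## II. Model

Each node is a transmitter with its own receiver. At time $0$ the nodes form a Poisson process of intensity $\Lambda$ on $\mathbb R^2$. For $t\in\mathbb Z$ they move by $X_i(t+1)=X_i(t)+v\xi_i(t)$, where $v>0$ and the $\xi_i(t)$ are independent standard Gaussian vectors.

Interference is described by a measurable function $\beta:\mathbb R^2\to[0,1]$ with $\beta(x)\le C(1+|x|)^{-\alpha}$ for some $\alpha>2$. A transmission succeeds with probability $\prod(1-\beta(x))$, the product being over the relative positions $x$ of the other active nodes. Put
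$$a=\Lambda\int\beta>0,\qquad \mu=e^{-a}.$$

*Rayleigh model.* Each receiver is at a fixed offset $o$ from its transmitter. Fading is Rayleigh and independent across pairs and slots, and there is no noise. With path loss $l$ and SIR threshold $\vartheta$,
$$\beta(x)=\frac{\vartheta\, l(|x-o|)}{l(|o|)+\vartheta\, l(|x-o|)}.$$

*Collision model.* Here $\beta$ is the indicator of a disc centred at the origin.

### A. Queueing model

In slot $t$ the nodes move, the non-empty nodes transmit, and packets arrive. Let $A_i(t)$ be Bernoulli($\lambda$), with $0<\lambda<1$, and let $U_i(t)$ be uniform on $[0,1]$, all independent. Write $\beta_{ij}(t)=\beta(X_j(t+1)-X_i(t+1))$. The service indicators and queues are
$$S_i(t)=\mathbf 1\Big\{U_i(t)<\prod_{j\ne i:\,Q_j(t)>0}(1-\beta_{ij}(t))\Big\},\qquad Q_i(t+1)=(Q_i(t)-S_i(t))^++A_i(t).\tag{1}$$
Define $\bar S_i\le S_i$ by taking the product over all $j\neq i$. Its mean is $\mu$, whatever the path of node $i$. Iterating (1) gives
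$$Q(t)=\max\Big\{Q(t_0)+\sum_{u=t_0}^{t-1}(A-S)(u),\ \max_{t_0<s\le t}\Big[A(s-1)+\sum_{u=s}^{t-1}(A-S)(u)\Big]\Big\}.\tag{2}$$

The dynamics are monotone: adding nodes, arrivals or initial packets can only lengthen queues. Starting empty at time $-s$ and letting $s\to\infty$ therefore gives the minimal stationary regime [13], possibly with infinite queues. Let $\mathbb P^0$ be its Palm law, with the typical node labelled $0$. The mean delay is $\mathbb E^0Q_0/\lambda$ by Little's law.

| Symbol | Meaning |
|---|---|
| $\varepsilon=\mu-\lambda$ | Distance to the saturated throughput |
| $L(\lambda,v)=\mathbb E^0Q_0$ | Mean queue length |
| $h=\mathbb P^0(Q_0=0)$ | Idle probability |
| $c,\ C$ | Positive constants that may change between lines |

### B. Two tools

**Lemma II.1.** *Take a Poisson family of paths whose intensity measure $\nu$ is at most twice that of the network. Fix points $y_t$, numbers $e_t\in[0,1]$, and $\{0,1\}$-valued functions $\chi_t$ of a path. For an interval $I$ of $s\ge2$ slots, put*
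$$Y=\sum_{t\in I}\Big(\mathbf 1\Big\{U(t)<e_t\prod_j\big[1-\chi_t(X_j)\beta(X_j(t+1)-y_t)\big]\Big\}-A(t)\Big).$$
*Then $\mathbb P(|Y-\mathbb EY|\ge x)\le2\exp(-cx^2/(s\log s))$. The constant $c$ may be taken the same for all $v\ge1$.*

*Proof.* Let $F$ be the mean of $Y$ given the paths. Adding a path $\omega$ changes $F$ by at most $\tau(\omega)=\sum_{t\in I}\beta(\omega(t+1)-y_t)$. Every bounded Poisson functional with this property satisfies
$$\log\mathbb Ee^{\theta(F-\mathbb EF)}\le\int(e^{|\theta|\tau}-1-|\theta|\tau)\,d\nu,$$
by the covariance identity ([15]; [14, Ch. 20]).

The $k$-step transition density is at most $1/(2\pi v^2k)$. Expanding $\tau^m$ over ordered times gives $\int\tau^m d\nu\le m!\,2as\,(C\log s)^{m-1}$. The right side above is thus at most $C\theta^2s\log s$ for $|\theta|\le c/\log s$. Hoeffding's lemma gives the same bound for $Y$. Apply Chernoff's inequality, noting that we may assume $x\le2s$. ∎

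**Lemma II.2.** *Let $f,g\ge0$ be bounded and non-increasing under the addition of nodes. Suppose $f$ uses the steps and noise of node $0$ only from slots $t<0$, and $g$ only from slots $t\ge0$. Then $\mathbb E^0[fg]\ge\mathbb E^0f\,\mathbb E^0g$.*

*Proof.* Condition on the steps and noise of node $0$. Decreasing Poisson functionals are positively correlated [14, Ch. 20], and the two conditional means are independent. ∎

## III. Slow Motion and Low Density Preserve Heavy Traffic

Constants in this section may depend on $v$, but not on $\lambda$.

**Lemma III.1.** *As $\varepsilon\downarrow0$, $L\le C\varepsilon^{-1}\log(1/\varepsilon)$. If $h=O(\varepsilon)$, then also $L\ge c\varepsilon^{-1}\log(1/\varepsilon)$.*

*Proof.* Let $Y_s$ be the sum of $\bar S_0-A_0$ over the $s$ slots before time $0$. Its mean is $\varepsilon s$, and Lemma II.1 gives $\|Y_s-\varepsilon s\|_4\le C\sqrt{s\log s}$. For $s$ a power of two, splitting into dyadic intervals gives
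$$\Big\|\max_{u\le s}|Y_u-\varepsilon u|\Big\|_4\le C\sum_{j\ge0}2^{j/4}\sqrt{2^{-j}s\log s}\le C\sqrt{s\log s}.$$
By (2), $Q_0\le1+\sup_u(-Y_u)$. Markov's inequality and integration of the tail yield
$$L\le1+x+C\sum_{s=2,4,8,\dots}\frac{(s\log s)^2}{(x+\varepsilon s)^3}.$$
The choice $x=\varepsilon^{-1}\log(1/\varepsilon)$ proves the upper bound.

For the lower bound, the Poisson Laplace functional gives, for $t\ge1$,
$$\operatorname{Cov}(\bar S_0(0),\bar S_0(t))\ge\mu^2\Lambda\int\beta(x)\,\mathbb E\beta(x+v\sqrt{2t}\,\xi)\,dx\ge c/t.$$
Hence $\operatorname{Var}Y_s\ge cs\log s$. With the fourth-moment bound and Hölder's inequality, this gives $\mathbb EY_s^+\ge c\sqrt{s\log s}$.

Let $Y_s'$ be the same sum over $[0,s)$. Node $0$ is empty in at least $Y'_s-Q_0(0)$ of these slots, so Lemma II.2 gives
$$sh\ge\mathbb P^0(Q_0\le m)\,\mathbb E(Y'_s-m)^+.$$
Take $s=\lceil Cm^2/\log m\rceil$ with $C$ large. Then $\mathbb P^0(Q_0\le m)\le Chm/\log m$. This is at most $1/2$ when $m$ is a small multiple of $\varepsilon^{-1}\log(1/\varepsilon)$. ∎

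Two nodes at relative position $x$ overload each other near full load if both $\beta(x)$ and $\beta(-x)$ exceed $1-\mu$. The remaining, weak, interference is measured by
$$a_w=\Lambda\int\beta(x)\,\mathbf 1\{\min(\beta(x),\beta(-x))\le1-\mu\}\,dx.$$

**Theorem III.2.** *Assume one of the following:*

- *(a) $a<e^{-a}$, and $v>0$ is arbitrary;*
- *(b) $a<1$, and $v$ is sufficiently large;*
- *(c) $a_w<e^{-a_w}$, and $v$ is sufficiently small.*

*Then $c\,\varepsilon^{-1}\log(1/\varepsilon)\le L(\mu-\varepsilon,v)\le C\varepsilon^{-1}\log(1/\varepsilon)$ for all small $\varepsilon>0$.*

*Proof.* By Lemma III.1 it suffices to show $h=O(\varepsilon)$. Work in slot $0$ and write $X_j$ for $X_j(1)$. For $r\in[0,1]$ put
$$I_j=\mathbf 1\{Q_j(0)=0\},\qquad\theta_j=1-(1-r)I_j,\qquad P_r(y)=\prod_{j\ne0}(1-\theta_j\beta(X_j-y)).$$
Let $\Theta(r)=\mathbb E^0[\theta_0P_r(X_0)]$. Then $\Theta(1)=\mu$, and $\Theta(0)=\lambda$ by rate conservation. It is therefore enough to prove $\Theta'\ge ch$.

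Differentiate, and exchange the roles of the two nodes by mass transport:
$$\Theta'(r)=\mathbb E^0[I_0P_r(X_0)]-\mathbb E^0\Big[I_0\sum_{i\neq0}\theta_i\beta_{i0}\prod_{j\ne0,i}(1-\theta_j\beta_{ij})\Big].\tag{3}$$
The first term is at least $\mathbb E^0[I_0P_1(X_0)]\ge\mu h$, by Lemma II.2. In the second, deleting node $i$ with its whole history increases both $I_0$ and the product. Mecke's formula therefore bounds the second term by
$$\Lambda\int\beta(u)\,\mathbb E^0[I_0P_r(X_0-u)]\,du.\tag{4}$$

*(a)* The quantity (4) is at most $ah$, so $\Theta'\ge(\mu-a)h$.

*(b)* The last step of node $0$ is independent of $I_0$ and of the function $P_r$. Shifting that step by $u$ changes its law by at most $\min(1,|u|/v)$ in total variation. So (4) is at most $a\,\mathbb E^0[I_0P_r(X_0)]+o(1)h$ as $v\to\infty$. Hence $\Theta'\ge((1-a)\mu-o(1))h$.

*(c)* Let $K=\{x:\min(\beta(x),\beta(-x))>1-\mu+2\zeta\}$ and $a_K=\Lambda\int_{K^c}\beta$. Choose $\zeta>0$ so small that $a_K<e^{-a_K}$, and let $\lambda\ge\mu-\zeta$. Let $Z$ count the other nodes in $X_0+K$. Treating the nodes outside $X_0+K$ as above gives
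$$\Theta'\ge(e^{-a_K}-a_K)h-2\,\mathbb E^0[I_0Z].$$
We show that $\mathbb E^0[I_0Z]=o(1)h$ as $v\to0$, uniformly in $\lambda$.

Fix $m$ and use Mecke's formula to add a node ending in $X_0+K$. If node $0$ is then empty, it had $Q_0(-m)\le m$ in the network without the added node. That event is independent of the relative path and the noise of the pair from slot $-m$ onwards.

The relative paths that leave $K$ during these slots have measure $o(1)$ as $v\to0$. Along any other path, the pair dominates two queues that start empty, have arrival rate $\mu-\zeta$, and are each served with probability $\mu-2\zeta$ while the other is non-empty and $1$ otherwise. From every state, these two queues have probability bounded below of never emptying again. So the probability $\epsilon_m$ that the first is empty after $m$ slots tends to $0$. Thus
$$\mathbb E^0[I_0Z]\le\mathbb P^0(Q_0\le m)\,(\Lambda|K|\epsilon_m+o(1)).\tag{5}$$

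Next let $p=\mathbb P^0(P_1(X_0)>(1+\mu)/2)$, which is positive and independent of $v$. Choose $s$ so that a queue with arrival rate $\mu$ and service probability $(1+\mu)/2$, started from $m$, is empty at time $s$ with probability at least $(1-\mu)/4$. Translation is continuous in $L^1$. So for small $v$ the saturated success probability exceeds $(1+\mu)/2$ throughout $[0,s)$ with probability at least $p/2$. Lemma II.2 gives
$$h\ge\mathbb P^0(Q_0\le m)\,p(1-\mu)/8.$$
The constant does not depend on $m$. Insert this in (5), and take $m$ large and then $v$ small. ∎

**Discussion.** The logarithm comes from service covariances of order $1/t$, which are not summable. The collision model has $a_w=0$, so case (c) covers it at every density.

## IV. Idle Regions Spread in the Mean-Field Dynamics

In Sections IV and V we assume $a>1$ and $\lambda\le\mu$. The speed $v$ is large, and constants do not depend on it. Divide space by $v$. Steps are then standard Gaussian, the density is $n=\Lambda v^2$, and the kernel $\beta_v(x)=\beta(vx)$ has integral $a/n$.

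Put $\gamma=\min\{1/10,(\alpha-2)/4\}$, $\kappa=\gamma-\gamma^2/2$ and $T_0=\lfloor n^{1/30}\rfloor$. Define
$$M_k=\lfloor T_k^{\gamma^2/2}\rfloor,\quad N_k=M_k\lfloor T_k^\gamma/M_k\rfloor,\quad T_{k+1}=N_kT_k,\quad G_k=T_k^{\gamma-\gamma^2/4},$$
$$\delta_k=T_k^{-\kappa},\qquad w_k=\delta_kT_k,\qquad p_k=(\log T_k)^{-1/2}.$$
Choose $\ell_k=(1+o(1))\sqrt{T_k}\log T_k$ with $\ell_{k+1}/\ell_k$ an integer. Write $\ll$ when a ratio is at most a fixed negative power of $T_k$. Then
$$\begin{gathered}w_{k+1}\ll T_k,\qquad \delta_{k+1}M_k+\frac{\log^2T_k}{G_k}+\ell_k^{2-\alpha}\ll\delta_k,\\ \sqrt{G_k}\,\ell_k\ll\ell_{k+1},\qquad G_k+M_k\ell_{k+1}/\ell_k\ll N_k.\end{gathered}\tag{6}$$
We omit the index $k=0$ when convenient. Put $w_*=\lceil\log^2T\rceil$. Fix $a_1\in(1,a)$ and set $h_*=1-1/a_1$ and $\eta=h_*/4$.

The *mean-field walker* starts from Lebesgue measure and takes standard Gaussian steps. Its initial queue is
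$$w_*+1\ \text{ if }|X(0)|\le\ell,\qquad\lceil w\rceil\ \text{ if }\ell<|X(0)|\le9\ell,\qquad\infty\ \text{ otherwise}.\tag{7}$$
Let $H_t(y)$ be the probability that $Q(t)=0$ given $X(t+1)=y$. In slot $t$, at position $y$, the walker is served with probability
$$\rho_t(y)=\mu\exp\{a(1-p)H_t(y)-4a\delta\}\ \ge\ \mu(1+a_1H_t(y))-4a\delta.\tag{8}$$
This defines $H$ recursively. Each $H_t$ is 1-Lipschitz, being a Gaussian average of a $[0,1]$-valued function.

**Lemma IV.1.** *Let $W$ be a standard Gaussian walk on $\mathbb R$. Almost surely, for all large $s$, at least $s^{1-\kappa/10}$ indices $j\le s$ satisfy $W_j\le-j^{1/2-\kappa/5}$.*

*Proof.* By the discrete arcsine law [16, XII.8], the probability of fewer than $3s^{1-\kappa/10}$ negative values is $O(s^{-\kappa/20})$. The expected number of $j\le s$ with $|W_j|<j^{1/2-\kappa/5}$ is $O(s^{1-\kappa/5})$. Apply Markov's inequality and Borel–Cantelli along powers of two. ∎

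The next lemma rules out a standing boundary between an idle and a saturated region. Let $g:\mathbb R\to[0,1]$ be non-increasing. Consider a Gaussian walker on $\mathbb R$, running since time $-\infty$, with arrival rate $\mu$ and service probability $\mu(1+a_1g(\cdot))$. Let $Q^x$ be its minimal queue at the start of a slot in which it is located at $x$. Put $\mathcal Fg(x)=\mathbb P(Q^x=0)$. The variable $Q^x$ is stochastically increasing in $x$.

**Lemma IV.2.** *If $g\ge\eta$ on $(-\infty,0)$ and $g\ge\mathcal Fg$, then $g\ge h_*$ everywhere.*

*Proof.* Let $g_\infty=\inf g$. Comparison with constant service gives $g_\infty\ge1-1/(1+a_1g_\infty)$. If $g_\infty>0$, this says $g_\infty\ge h_*$. Suppose then that $g_\infty=0$.

By Lemma IV.1 and (2), $Q^0$ is finite. For $x\ge1$, the backward walk from $x$ becomes negative within $Kx^2$ steps with probability $1-O(K^{-1/2})$. The queue at that time is dominated by $Q^0$, and its net input since then has non-positive drift. Hence $\sup_{x\ge1}\mathbb P(Q^x>Kx)\to0$ as $K\to\infty$. Also $\mathcal Fg(x)\le g(x)\to0$. We can therefore fix $K$, $x_0$ and $c>0$ such that
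$$a_1\,\mathbb P(1\le Q^x\le Kx)\ge1+c\qquad(x\ge x_0).\tag{9}$$

For a bounded non-decreasing $\varphi$, let $\hat\varphi(x)$ be the mean of $\varphi$ at the end of the slot, and put $d(x)=\hat\varphi(x)-\mathbb E\varphi(Q^x)$. Stationarity gives $d=\hat\varphi-\mathcal G*\hat\varphi$, where $\mathcal G$ is the Gaussian density. The function $\hat\varphi$ is non-decreasing.

Let $\psi(x)=\mathbf 1\{x\ge x_1\}-\chi(x/R)$, where $R\ge x_1$ and $\chi$ rises smoothly from $0$ to $1$ on $[1,2]$. Then
$$\int\psi\,d=\int(\psi-\mathcal G*\psi)\hat\varphi\ \ge\ -C\|\varphi\|_\infty/R.\tag{10}$$
Indeed, the sharp step contributes to $\psi-\mathcal G*\psi$ a function that is odd about $x_1$ and positive on the right. Its integral against $\hat\varphi$ is non-negative. The smooth step contributes a function of $L^1$ norm $O(1/R)$.

First take $x_1=x_0$ and $\varphi(q)=\min(q,N)$ with $N=\lceil2KR\rceil$. On $[x_0,2R]$, (9) gives
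$$d(x)\le\mu\mathcal Fg(x)-\mu a_1g(x)\mathbb P(1\le Q^x\le N)\le-cg(x).$$
So (10) bounds $\int_{x_0}^Rg$ uniformly in $R$, and $g$ is integrable at $+\infty$.

Now take any $x_1\ge x_0$ and $\varphi(q)=-((N-q)^+)^2$ with $N=\lceil2Kx_1\rceil+1$. Then
$$d(x)\le2Ng(x)-\mu(1-\mu)\mathbb P(1\le Q^x<N).$$
Use (9) on $[x_1,2x_1]$ and let $R\to\infty$ in (10). This gives $\int_{x_1}^\infty g\ge cx_1/N\ge c$ for every $x_1\geq x_0$, contradicting integrability. ∎

**Proposition IV.3.** *For large $v$, $H_t(y)\ge\eta$ whenever $|y|\le5\ell$ and $T/3\le t<T$.*

*Proof.* By monotonicity we may take $\lambda=\mu$.

*Step 1: an idle region forms.* Let $Q^*$ be a stationary queue with service probability $\mu a_1$. Its idle probability is $h_*$. Consider a queue started from $w_*+1+Q^*$ and served with probability $\mu(1+a_1h_t)-4a\delta$, where $h_t$ is its own idle probability. By induction it dominates $Q^*$, so $h_t\le h_*$. Its mean $m_t$ satisfies
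$$m_{t+1}-m_t\le-\mu a_1h_t(h_*-h_t)+4a\delta.$$
Put $\tau=w_*^7$, so that $\delta\tau\to0$. For $t\le\tau$ we get $m_t\le Cw_*$, and
$$\sum_{t<\tau}h_t(h_*-h_t)\le Cw_*,\qquad\sum_{t<\tau}h_t\ge c\sqrt\tau-Cw_*.$$
The last bound holds because the number of empty slots is at least $\sum(S-A)-Q(0)$.

Call $t$ *high* if $h_t\ge2\eta$. The two bounds show that there are at least $cw_*^{7/2}$ high times. Since $h_{t+1}\ge(1-\mu)h_t$, the end of each run of high times adds a constant to the first sum. So there are $O(w_*)$ runs. Hence some interval $[t_0,t_1]\subset[0,\tau)$ of length $w_*^2$ consists of high times.

Let $e_t$ be the largest amount by which a tail probability of the walker's queue, given a position $|X(t)|\le\ell-t\tau$, exceeds that of this queue. Then $e_0=0$, and (8) gives $e_{t+1}\le2(e_t+e^{-\tau^2/2})$. Thus $e_t=o(1)$ for $t\le\tau$. On the disc of radius $\ell/2$ we conclude that $H_t\ge\eta$ for $t\in[t_0,t_1]$, and that $Q(t_0)\le w_*^{3/2}$ with probability $1-o(1)$.

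*Step 2: a moving disc.* Put $s_*=\lceil T^{1-\kappa/2}\rceil$. Define $r(t)=\ell/2$ on $[t_0,t_1]$, and $r(t)=\ell/2-\sqrt{t-t_0}\log T$ for $t_1<t\le t_0+s_*$. Afterwards let $r$ grow at speed $20\ell/T$ until it reaches $5\ell$, which it does before $T/3$. Throughout, $r\ge\ell/4$.

We claim that $H_t\ge\eta$ on the disc of radius $r(t)$ for $t_0\le t<T$. Suppose this fails along a sequence $v\to\infty$. Let $t>t_1$ be the first time of failure, and let $y$ be a point of failure. Rotate $y$ onto the positive first axis.

*Step 3: the distant past is irrelevant.* In slot $t-s$ the walker was at $y+W_s$, where $W$ is a planar Gaussian walk. With probability $1-o(1)$, $|W_s|\le\sqrt s\log T$ for all $s\le T$.

Consider $s\le s^\circ=\min(s_*,t-t_0)$. The motion of the boundary and its curvature together amount to $O(sT^{-1/2}\log T)=o(s^{1/2-\kappa/5})$. So the walker was inside the disc whenever the first coordinate of $W_s$ is at most $-s^{1/2-\kappa/5}$.

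Now use Lemma IV.1, (8) and Hoeffding's inequality. With probability tending to $1$ as $v\to\infty$ and then $K\to\infty$, the sum of $A-S$ over the last $s$ slots is at most
$$-\mu\eta s^{1-\kappa/10}+4a\delta s+s^{2/3}\le-cs^{1-\kappa/10}\qquad\text{for all }K\le s\le s^\circ.$$
Here we used $\delta s\le s^{1-\kappa}$.

This deficit exceeds the queue at time $t-s^\circ$ with probability $1-o(1)$. If $s^\circ=t-t_0$, the walker was then within $\ell/2$ of the origin, its queue was at most $w_*^{3/2}$, and $s^\circ\ge w_*^2$. If $s^\circ=s_*$, then (2), (7) and (8) bound its queue by $Cw=o(s_*^{1-\kappa/10})$.

By (2), $H_t(y)$ is therefore at least the idle probability of a queue started empty $K$ slots earlier, up to an error that vanishes in the same double limit. The same argument applies at $(t+u,y+z)$ for any fixed $u\le0$ and $z$.

*Step 4: the limit.* Along a subsequence, $H_{t+u}(y+z)$ converges locally uniformly to some $H^\infty_u(z)$, for all $u\le0$. We have $H_0^\infty(0)\le\eta$, and $H^\infty_u(z)\ge\eta$ when $u<0$ and $z_1<0$. Put
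$$g(x)=\inf\{H_u^\infty(z):u<0,\ z_1\le x\}.$$
Step 3 and (8) give $H^\infty_u(z)\ge\mathcal Fg(z_1)$ for $u\le0$. As $\mathcal Fg$ is non-increasing, $g\ge\mathcal Fg$. Lemma IV.2 gives $g\ge h_*$. Then $H^\infty_0(0)\ge\mathcal Fg(0)\ge h_*>\eta$, a contradiction. ∎

## V. Fast Motion Removes Heavy Traffic

At a fixed speed the mean-field description fails in some places, so Proposition IV.3 must be made stable under defects of all sizes. We call a probability *negligible* at level $k$ if it decays faster than every power of $T_k$. Since $n\le T_k^{31}$, this property survives the union bounds below.

At level $k$, *block* $m$ consists of the slots in $[mT_k,(m+1)T_k)$. A *site* is a pair $(x,m)$ with $x\in\ell_k\mathbb Z^2$. Its *window* consists of blocks $m$ and $m+1$. Its *successors* are the five sites $(x',m+1)$ with $|x'-x|\le\ell_k$.

A node is *local* to the site if it is within $20\ell_k$ of $x$ at time $mT_k$, and *inner* if it is within $10\ell_k$. Some local nodes may be *flagged*, meaning that nothing is assumed about their queues. The site is *ready* if the following hold throughout its window.

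- **(H1)** Every unflagged inner node has $Q\le w_k$.
- **(H2)** Non-local nodes stay farther than $15\ell_k$ from $x$, and the sum of $\beta_v(X_j-y)$ over them is at most $\delta_k$ for all $|y-x|\le11\ell_k$.

Put $c_k=3^{-k}\mu\eta/10$. The site is *clear* if it has the following two properties.

- **Drain.** Every node within $2\ell_k$ of $x$ at time $mT_k$ has $\sum(S-A)\ge c_kT_k$ over block $m$.
- **Seed.** For $k=0$: every node within $\ell$ of $x$ at the end of the block has $\sum(S-A)\ge c_0s-w_*$ over the last $s$ slots, for all $s\le T/2$. For $k\ge1$: at two or more of the points $x$, $x\pm(\ell_k,0)$, the level-$(k-1)$ sites are clear during the last $M_{k-1}$ sub-blocks.

We next define *good* sites, using only the paths, noise and flags of local nodes.

### A. The lowest level

The *test network* of a level-$0$ site runs during block $m+1$. It contains only the local nodes, and its success probabilities are multiplied by $1-\delta$. Unflagged nodes start from (7), centred at $x$. Flagged nodes start from $\infty$.

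The site is *good* if every local path has diameter at most $\ell$ over the window, and all successors are clear in the test network.

**Lemma V.1.** *Let the local nodes be Poisson with constant intensity in $[n,(1+\delta)n]$, flagged independently with flagged intensity at most $pn$. There are queues $\tilde Q_i$ with service indicators $\tilde S_i$ such that:*

1. *given the whole past, each $(X_i,\tilde Q_i)$ makes the transitions of the mean-field walker;*
2. *with probability at least $1-T^{-18}$, the test network satisfies $Q_i\le\tilde Q_i$ and $S_i\ge\tilde S_i$ for all nodes and slots.*

*The site is good with probability at least $1-T^{-10}$.*

*Proof.* Shift the block to $[0,T)$ and $x$ to $0$. Start $\tilde Q$ as in the test network. Put $b(z)=\mathbb E\beta_v(z+\xi)$, so that $b$ and $|\nabla b|$ are at most $a/n$. Define
$$\tilde P_i=(1-\delta)\prod_{j\ne i:\,\tilde Q_j(t)>0}(1-\beta_{ij}(t)),\qquad Z_t(y)=\sum_{j:\,\tilde Q_j(t)>0}b(X_j(t)-y).$$
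Let $\sigma_i$ be the mean of $\tilde P_i$ given the past and $X_i(t+1)$, and write $\rho=\rho_t(X_i(t+1))$. Set $\tilde S_i=\mathbf 1\{U_i<\rho\tilde P_i/\sigma_i\}$ if $\sigma_i\ge\rho$, and $\tilde S_i=\mathbf 1\{U_i<\rho\}$ otherwise. This gives property 1.

The inequalities in property 2 hold by induction as long as $\sigma_i\ge\rho$ for all $i$. Since $\sigma_i\ge(1-\delta)\exp\{-(1+C/n)Z_t(X_i(t+1))\}$, it suffices, up to a negligible event, to prove
$$Z_t(y)\le a-a(1-p)H_t(y)+2a\delta\qquad(t<T,\ |y|\le21\ell).\tag{11}$$
Property 1 and the Lipschitz bound on $H_t$ give
$$\mathbb EZ_t(y)\le a(1+\delta)-a(1-p)H_t(y)+\Lambda\int\beta(u)\min(1,|u|/v)\,du.$$
The last term is $o(\delta)$.

To bound the variance, let $\mathcal N$ be the number of nodes. Let $\phi_s\in[0,a/n]$ be the expected contribution to $Z_t(y)$ of a walker, as a function of its state at time $s$. Then $\sum_j\phi_s(X_j(s),\tilde Q_j(s))$ is a martingale ending at $Z_t(y)$.

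In one slot, given all the steps, its terms are independent and have total variance at most $\mathcal Na^2/n^2$. Resampling the step of node $j$ changes their conditional mean by at most $(a/n)(1+\sum_i(\beta_{ij}+\beta'_{ij}))$, where primes denote resampled values. Given the position of $j$, each of these sums has independent $[0,1]$-valued terms with means at most $a/n$. The Efron–Stein inequality bounds the one-slot conditional variance by
$$C\mathcal Nn^{-2}(1+\mathcal N/n)^2.\tag{12}$$
The initial variance is $O(\ell^2/n)$. Hence $\operatorname{Var}Z_t(y)\le CT\ell^6/n\le T^5/n$.

Outside a negligible event, $\mathcal N\le Cn\ell^2$, so $Z_t$ is $C\ell^2$-Lipschitz. Chebyshev's inequality on a net of $T^4$ points, at each of $T$ times, shows that (11) fails with probability $O(T^{11}/n)$. This proves property 2.

Finally, $\rho_t\ge\mu-4a\delta$ everywhere. By Proposition IV.3, $\rho_t(y)\ge\mu(1+\eta)$ for $|y|\le5\ell$ and $t\ge T/3$. The nodes concerned by the successors stay in this disc outside a negligible event. Apply Azuma's inequality to the martingale differences $\tilde S_i-A_i-(\rho-\lambda)$. Each drain or seed inequality then fails with probability at most $e^{-cw_*}$, which is negligible. ∎

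### B. Higher levels

The *subsites* of a level-$(k+1)$ site $(x,m)$ are the level-$k$ sites $(y,j)$ with
$$y\in x+[-5\ell_{k+1},5\ell_{k+1}]^2,\qquad(m+1)N_k-1\le j\le(m+2)N_k-2.$$
Their local nodes are taken from those of the parent. A node is flagged for $(y,j)$ if it is flagged for the parent, or if it was farther than $\ell_k$ from $y$ at all the times $(j-1)T_k,\dots,(j-M_k+1)T_k$.

The parent is *regular* if its local nodes satisfy the following conditions in its window.

- **(R1)** Every path has diameter at most $\ell_{k+1}$.
- **(R2)** Among these nodes, every subsite satisfies (H2) with $\delta_k/2$ in place of $\delta_k$.
- **(R3)** Every node has $\sum(A-\hat S)\le w_k-1$ over every interval of at most $2M_kT_k$ slots. Here $\hat S$ is the service indicator when all local nodes transmit and success probabilities are multiplied by $1-\delta_{k+1}$.

Two subsites are *distant* if $|j-j'|>G_k$ or $|y-y'|>\sqrt{G_k}\,\ell_k$. A site that is not good is *bad*. A regular parent is *good* if no two distant subsites are bad, and *perfect* if no subsite is bad. By induction, both properties are preserved when nodes, flags or arrivals are removed.

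**Lemma V.2.** *If a site is clear, ready and good, then its successors are clear.*

*Proof.* At level $0$, the seed property, (H1) and (2) show that the true queues start block $m+1$ below those of the test network. By (H2) and monotonicity they stay below, and inner nodes receive at least the test network's services. The claim follows.

Now consider a parent at level $k+1$. Group the level-$k$ blocks into *periods* of $M_k$ blocks. Call a grid point $y$ clear in a period if $(y,j)$ is clear for every block $j$ of that period. We first prove the following rule.

*If $y$ is clear in one period and $|y'-y|\le\ell_k$, then $y'$ is clear in the next period, provided the subsites at $y$ and $y'$ in these periods are good.*

Apply the induction hypothesis at $y$ in the last block of the first period, and then at $y'$ block by block. We must check that each subsite $(z,j)$ used is ready. Condition (H2) follows from (R2) and the parent's (H2).

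For (H1), take an unflagged inner node of the subsite. By (R1) it is an unflagged inner node of the parent, so its queue is at most $w_{k+1}<c_kT_k$. At the start of one of the previous $M_k-1$ blocks it was within $\ell_k$ of $z$, and hence within $2\ell_k$ of a site already known to be clear. By the drain property it was empty at some time in that block. The parent's (H2) gives $S\ge\hat S$ for this node. Thus (R3) and (2) keep its queue at most $w_k$ through the subsite's window. This proves the rule.

All bad subsites lie in a square of side $2\sqrt{G_k}\,\ell_k$ and in a time span of $G_k$ blocks. By (6), one of the parent's two seed points is outside that square. The rule spreads from this point around the square. After $C\ell_{k+1}/\ell_k$ periods, every subsite position outside the square is clear and remains so. This gives the seed property for the successors.

Positions inside the square become clear after any further $C\ell_{k+1}/\ell_k$ periods without bad subsites. By (6), all positions are clear in at least $N_k/2$ sub-blocks of block $m+1$.

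A node concerned by a successor's drain property is inner and stays within $4\ell_{k+1}$ of $x$. Its net service is at least $c_kT_k$ in each fully clear sub-block, and at least $-w_k$ in every other one by (R3). The total is at least $N_k(c_kT_k/2-w_k)\ge c_{k+1}T_{k+1}$. ∎

**Lemma V.3.** *Suppose the local nodes of a level-$k$ site are Poisson, with total intensity at most $(1+\delta_k)n$ and flagged intensity at most $p_kn$, and have fresh steps and noise in the window. Then the site is bad with probability at most $T_k^{-10}$. For $k\ge1$, it fails to be perfect with probability at most $T_{k-1}^{-9}$.*

*Proof.* By monotonicity we may take both intensities equal to their bounds. Level $0$ is Lemma V.1. Consider a parent at level $k+1$.

*Regularity.* Gaussian tails make the failure of (R1), and of the first part of (R2), negligible. The interference sum in (R2) is bounded by a Poisson sum with mean $C(v\ell_k)^{2-\alpha}\ll\delta_k$ and terms at most $C(v\ell_k)^{-\alpha}$, so Chernoff's inequality applies. In (R3) the mean is at most $C\delta_{k+1}M_kT_k\ll w_k$. Lemma II.1 and Mecke's formula make its failure negligible too.

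*One subsite.* Trace a node backwards from a point within $20\ell_k$ of $y$, embedding its walk in a planar Brownian motion. With probability $1-O(1/\log M_k)$, it comes within $\ell_k/2$ of $y$ before reaching distance $M_k^{1/4}\ell_k$. The time to reach that distance has mean $O(M_k^{1/2}\ell_k^2)\ll M_kT_k$. After such a visit, it is within $\ell_k$ of $y$ at the next multiple of $T_k$, outside a negligible event.

The flagged intensity of the subsite is therefore at most
$$(p_{k+1}+C/\log T_k)\,n\le(p_k-\delta_k)\,n.$$
Flags depend only on the past. The induction hypothesis thus bounds the probability that the subsite is bad by $T_k^{-10}$.

*Two distant subsites.* Let these be $(y,j)$ and $(y',j')$ with $j\le j'$. Let $\mathcal A$ be the set of local nodes of the first. Condition on their histories up to time $(j+2)T_k$, which determine whether the first subsite is bad. The remaining nodes form an independent Poisson process. Outside a negligible event, $|\mathcal A|\le Cn\ell_k^2$ and these nodes stay within $21\ell_k$ of $y$ during the window.

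If $j'\le j+2$, no node of $\mathcal A$ is then local to the second subsite. Otherwise, at time $j'T_k$ each has density at most $C/(G_kT_k)$ in the second subsite's disc, and lies there with probability below $1/2$. A single random point of this kind is dominated by a Poisson process with twice its density. So the nodes of $\mathcal A$ in that disc are dominated by a Poisson process of intensity
$$Cn\log^2T_k/G_k\le\delta_kn/2.$$
Flag all of them. The induction hypothesis still applies, so the second subsite is bad with conditional probability at most $T_k^{-10}$.

There are at most $T_k^{1/4}$ subsites. Up to negligible terms, the parent is bad with probability at most $T_k^{1/2-20}$, and imperfect with probability at most $T_k^{1/4-10}$. Since $T_{k+1}\le T_k^{1.1}$, both claims follow. ∎

### C. The main result

**Theorem V.4.** *Let $a>1$. There is $v_0<\infty$ such that, for every $v\ge v_0$,*
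$$\sup_{\lambda\le\mu}L(\lambda,v)=L(\mu,v)<\infty.$$
*Moreover, for each $\lambda\in(0,\mu]$,*
$$\lim_{v\to\infty}L(\lambda,v)=\frac{\lambda(1-\lambda)}{e^{-aq}-\lambda},\tag{13}$$
*where $q$ is the unique solution in $(0,1)$ of $qe^{-aq}=\lambda$.*

*Proof. Finiteness.* Let $\lambda=\mu$, and let the network be empty and without arrivals before time $-s$. Let $\mathcal C_k$ be the event that the level-$k$ site $(0,-2)$, with no flags, is clear and ready.

If $w_k\ge s$, this site is trivially clear and satisfies (H1). The estimate used for (R2) also applies to (H2) in the infinite network. Hence $\mathbb P(\mathcal C_k)\to1$ as $k\to\infty$.

Suppose $\mathcal C_{k+1}$ holds and its site is perfect. The proof of Lemma V.2 shows that all subsite positions are clear in the level-$k$ blocks $-3$ and $-2$. Every inner node of the level-$k$ site $(0,-2)$ is therefore emptied in block $-3$. Conditions (R2) and (R3) then give $\mathcal C_k$. By Lemma V.3,
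$$\mathbb P(\mathcal C_k^c)\le\sum_{j\ge k}T_j^{-9}\le2T_k^{-9},$$
uniformly in $s$.

If $\mathcal C_k$ holds and its site is good, every node in the unit disc at time $0$ has $Q\le w_k$. Campbell's formula and Cauchy–Schwarz give $\mathbb P^0(Q_0>w_k)\le CT_k^{-4}$. Therefore
$$\mathbb E^0[Q_0;\,Q_0>w_0]\le C\sum_kw_{k+1}T_k^{-4}\le CT_0^{-2}.\tag{14}$$
Letting $s\to\infty$ proves finiteness. Monotonicity in $\lambda$ gives the supremum.

*Upper bound in (13).* Couple the network of rate $\lambda$ below that of rate $\mu$, and take $s\ge2T$. Outside an event of probability $O(T^{-9})$, its local queues at time $-T$ are below (7). Apply Lemma V.1 with no flags. Together with (14), it shows that $L\le\sup\mathbb E\min(\tilde Q,w)+o(1)$. Here $\tilde Q$ is the final queue of the mean-field walker, and the supremum is over final positions in the unit disc.

Suppose $H\ge u-o(1)$, with $u>0$, on a cylinder $\{|y|\le R\ell,\ t\ge(1-\sigma)T\}$. Consider a walker in a cylinder with smaller $R$ and $\sigma$. Outside a negligible event, it spent the last $cT$ slots in the larger cylinder, starting with a queue of size $O(w)=o(T)$. Outside another negligible event, (2) then bounds its queue by a stationary queue with service probability $\mu e^{au}-o(1)>\lambda$. On the smaller cylinder, therefore,
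$$H\ge\Gamma(u)-o(1),\qquad\Gamma(u)=1-\lambda e^{a(1-u)}.$$

Proposition IV.3 starts this iteration at $u=\eta$. The iterates of the increasing concave map $\Gamma$ converge to $1-q$. A stationary queue with service probability $\rho$ has mean $\lambda(1-\lambda)/(\rho-\lambda)$, which gives the upper bound.

*Lower bound in (13).* The stationary network dominates the network started empty $t$ slots earlier with only the nodes in a disc of radius $R$. For fixed $t$ and $R$, the calculation behind (12) gives one-slot conditional variance $O(1/n)$ for $n^{-1}\sum_if(X_i,Q_i)$, for every bounded $f$. By induction on the slots, these averages converge as $v\to\infty$. In the limit, a node is served with probability $e^{-az}$, where $z$ is the normalized density of non-empty nodes at its position.

Letting $R\to\infty$ gives a single queue, started empty and served with probability $e^{-aq_t}$, where $q_t$ is its probability of being non-empty. This queue increases stochastically in $t$ and stays below the stationary queue with service probability $e^{-aq}$. Its limit satisfies $q_\infty e^{-aq_\infty}=\lambda$, so $q_\infty=q$. Monotone convergence gives the lower bound. ∎

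Theorems III.2 and V.4 combine with the Appendix as follows.

**Corollary V.5.** *Suppose $a>1$ and $a_w<e^{-a_w}$, as in every collision model with $a>1$. There are speeds $0<v_1\le v_2<\infty$ such that, as $\varepsilon\downarrow0$,*
$$L(\mu-\varepsilon,v)=\begin{cases}\Theta\big(\varepsilon^{-1}\log(1/\varepsilon)\big),&0<v<v_1,\\ \Theta(1),&v>v_2.\end{cases}$$
*At every positive speed, the stationary queues are almost surely infinite for $\lambda>\mu$.*

**Discussion.** Take $a=2$, so that $\mu\approx0.135$. At $\lambda=\mu$ we have $q\approx0.203$, and (13) gives a limiting mean delay of about $1.63$ slots. Any increase in load makes the stationary delay infinite. The stationary delay of a fast, dense network thus gives no warning that capacity is near. For the networks of Corollary V.5, the ratio of the slow delay to the fast delay is unbounded near capacity, a strong form of the benefit predicted in [1].

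## VI. Conclusion

For interacting queues under Brownian mobility, speed leaves the capacity unchanged but can change the way it is reached. At high speed, $a=1$ separates networks whose delay diverges from networks whose delay stays bounded at full load. Collision networks with $a>1$ show both behaviours, depending only on speed. It remains open whether a single critical speed separates the two phases, and whether straight-line motion has a similar transition.

## Appendix: Instability Above the Saturated Throughput

**Proposition A.1.** *If $\lambda>\mu$ and $v>0$, the minimal stationary queues are almost surely infinite.*

*Proof.* We use the original units. Choose $\zeta>0$ and $R$ such that
$$\exp\Big(-(1-\zeta)\Lambda\int_{|x|\le R}\beta\Big)+3\zeta<\lambda.$$
Put $r(t)=t^{0.55}$. Call a node *heavy* in slot $t\ge2$ if $|X(t+1)|\le r(t)$ and, for some integer $s\in[t^{0.1},t^{0.2}]$, it has $|X(u+1)|\le r(u)-R$ in at least $(1-\zeta)s$ of the slots $u\in[t-s,t)$.

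A node at any given position in the disc is heavy with probability tending to $1$, uniformly in that position. Indeed, over $t^{0.2}$ slots the motion and curvature of the boundary have effect $o(1)$. By the zero-one law, a linear Brownian motion almost surely spends more than a fraction $1-\zeta$ of $[0,s]$ below zero for some $s\ge1$. Donsker's theorem at time scale $t^{0.1}$ gives the assertion. For large $t$, heavy nodes therefore have intensity at least $(1-\zeta)\Lambda$ in the disc.

Let $S^\flat$ be the service indicator when exactly the other heavy nodes transmit. Let $E_t$ be the event that every node heavy in slot $t$ has $\sum(A-S^\flat)>0$ over each interval $[t-s,t)$ that makes it heavy. Given that node's path, this sum has mean at least $2\zeta s$. Lemma II.1 and Mecke's formula give
$$\mathbb P(E_t^c)\le Ct^2\exp(-ct^{0.1}/\log t).$$
So $E=\bigcap_{t\ge t_0}E_t$ has positive probability for large $t_0$.

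Only finitely many nodes are heavy before $t_0$, and $E$ is increasing in the arrivals. With positive probability, then, $E$ occurs and these nodes receive a packet in every slot of $[0,t_0]$. On this event, induction on $t$ shows that every heavy node is non-empty: the claim for earlier slots gives $S\le S^\flat$ there, and then $E_t$ and (2) give $Q(t)>0$.

The fraction of non-heavy nodes in the disc tends to $0$ in probability. By stationarity and the spatial ergodic theorem, the fraction of empty nodes tends to $h$ in probability. Hence $h=0$.

Finally, apply Lemma II.2 to the event of $m$ consecutive slots with $A_0=0$ and $\bar S_0=1$, which has positive probability. It gives $\mathbb P^0(Q_0\le m)\le C_mh=0$ for every $m$. ∎
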